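\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Counting Payment Freezes:\\
When Sampled and Graphon Equilibria Match One to One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ek2} shows that, for a bounded liability kernel and Dirichlet
concentration tending to infinity, a graphon repayment equilibrium with strict
margins and an invertible linearisation has at least one exact counterpart in
large sampled networks. We show that it has exactly one with probability
tending to one, however slowly the concentration grows. The kernel need only be
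square integrable. The two conditions on the equilibrium are replaced by a
weaker regularity condition, which holds at every equilibrium for generic
opening liquidity. When all equilibria are regular, the sampled and graphon
games have the same number of equilibria with probability tending to one. If
the kernel is also bounded, the counts for $n$ banks and concentration $\gamma$
differ with probability at most $C\exp(-c\min\{n,\gamma\})$. If in addition
isolated rings of banks can sustain both a freeze and full payment, they differ
with probability at least $\exp(-C'(1+\gamma))$ for large $n$, so growing
concentration is necessary. The count can fail for a kernel that lies in $L^q$
for every $q<2$.
\par\medskip
{\small (JEL C62, C72, D85, G21)\par}
{\footnotesize\textit{Keywords:} directed graphons, payment freezes, number of
equilibria, local uniqueness, sparse random matrices.\par}
\end{abstract}

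\section{Introduction}

A list of continuum equilibria can mislead a supervisor if the finite network
has others. In the settlement game of \citet{ek1}, a bank that misses a receipt
has less cash and also wants a larger reserve. Late payment can therefore
sustain itself, either across the whole system or between two banks that owe
each other. A graphon records the first kind of freeze and gives the second
measure zero.

\citet{ek2} extends the game to directed graphons and samples $n$-bank networks
whose rows are Dirichlet with concentration $\gamma_n$. The persistence theorem
of that paper (its Theorem~6) assumes a bounded kernel, $\gamma_n\to\infty$,
strict repayment margins and an invertible interior equation. It finds some
exact finite equilibrium near the graphon equilibrium, and leaves open how many
there are. The margins exclude any equilibrium in which repayment rises
continuously from zero across types. Uniqueness of the counterpart is obtained
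there only under a contraction condition and $\gamma_n/\log n\to\infty$ (its
Theorems~9 and~12).

Does sampling preserve the number of equilibria? Theorem~\ref{thm:local} shows
that a regular graphon equilibrium has exactly one sampled equilibrium in a
fixed $L^2$ neighbourhood, with probability tending to one. It needs only a
square-integrable kernel and $\gamma_n\to\infty$. Regularity is an
invertibility condition that involves neither margins nor contraction, and for
generic opening liquidity it holds at every equilibrium. In that case
Theorem~\ref{thm:count} matches the two equilibrium sets one to one. For
bounded kernels the matching fails with probability exponentially small in
$\min\{n,\gamma_n\}$.

Both assumptions on the network are close to necessary. For bounded kernels
that admit self-sustaining rings of banks, Theorem~\ref{thm:rings} gives an
exponential lower bound on the probability of extra equilibria. In a regular
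economy of this kind the count is asymptotically correct if and only if
$\gamma_n\to\infty$. Proposition~\ref{prop:tails} shows that square
integrability cannot be replaced by any lower moment.

The difficulty lies below the logarithmic scale. When $\gamma_n=o(\log n)$,
some banks owe nearly everything to one creditor, and the sampled matrix is far
from its mean in operator norm. Cut-norm convergence survives, but it cannot
separate equilibria that differ at a few banks. Our main tool is a reverse
H\"older inequality which rules out such local differences.

\paragraph{Related literature.}
\citet{po} approximate sampled equilibria when the graphon equilibrium is
unique. \citet{rp} allow multiplicity and recover each graphon equilibrium from
finite $\varepsilon$-equilibria. \citet{bhw} continue nondegenerate steady
states of smooth network dynamics by a contraction in the maximum norm, for
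bounded edge weights and uniformly convergent degrees. In sparse Boolean
networks, \citet{mtbd} trace clusters of nearby fixed points to short cycles.
The same mechanism drives our lower bound.

\citet{at} prove maximum-norm delocalisation of eigenvectors of sparse digraphs
whose degrees are at least a power of $\log n$. Our bound is in a weaker norm,
but it allows arbitrarily slow growth and holds for every pattern of saturated
banks at once. Its proof combines known devices. These are the splitting of a
sparse graph into parts with bounded rows and bounded columns \citep{llv},
H\"older's inequality along walks \citep{kingman}, and loop erasure
\citep{lawler}. \citet{coste} uses cycle expansions to control spectra at
bounded degree. The genericity and oddness arguments follow the classical
pattern of \citet{smale} and \citet{harsanyi}.

\section{The repayment game}

\subsection{Best responses}

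We use the reduced form derived in \citet{ek2}. Types lie in $I=[0,1]$, and the
debtors form a set $A$ of positive measure. Total liabilities satisfy
$0<p_{\min}\le\bar p\le p_{\max}$ on $A$ and vanish elsewhere. Opening
liquidity $e$, the baseline reserve $h\ge0$ and the reserve response $\nu\ge0$
are bounded Borel functions. The liability kernel is a nonnegative Borel
function $P\in L^2(I^2)$ whose rows integrate to one on $A$ and vanish off $A$.

Fix $\tau\in(0,1]$. The sharpened kernel is
$P_\tau(x,y)=[P(x,y)/\tau-\theta_\tau(x)]_+$, where $\theta_\tau\ge0$ gives
each debtor row unit mass. Define
\begin{equation}\label{eq:game}
 (Kf)(x)=\int_I P_\tau(y,x)\bar p(y)f(y)\,dy,\qquad
 g=\frac{e-h-\nu K\one}{\bar p},\qquad Mf=\frac{1+\nu}{\bar p}Kf,
\end{equation}
with $g$ and $Mf$ equal to zero off $A$. Against a profile $s$ of early
repayment fractions, the best response is $B(s)=\clip(g+Ms)$, where $\clip$
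projects onto $[0,1]$. We call $g+Ms$ the \emph{index} of $s$. The set of fixed
points of $B$ in $L^2(I)$ is denoted by $\mathcal E$.

\subsection{Regular equilibria}

Let $s^\star\in\mathcal E$ have index $u^\star$. Its interior set is
$J=\{0<u^\star<1\}$ and its kink set is
$\Gamma=\{x\in A:u^\star(x)\in\{0,1\}\}$. Let $\mathcal D$ be the set of
measurable $D:I\to[0,1]$ with $D=1$ on $J$ and $D=0$ where
$u^\star\notin[0,1]$. We call $s^\star$ \emph{regular} if
\begin{equation}\label{eq:regular}
 \Id-DM\ \text{is injective on }L^2(I)\text{ for every }D\in\mathcal D.
\end{equation}
This is the analogue of a nonsingular generalised Jacobian \citep{clarke}.

If $\Gamma$ is null, \eqref{eq:regular} says that $1$ is not an eigenvalue of
the restriction $M_{JJ}$ of $M$ to $L^2(J)$. The strict margins of \citet{ek2}
require $u^\star$ to stay a positive distance from $\{0,1\}$ on $A$. Every
equilibrium covered by the persistence theorem of that paper is therefore
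regular.

\section{Sampled networks}

The sampling law is the Sparsemax--Dirichlet law of \citet{ek2}. Draw $n\ge2$
independent uniform types and label them in increasing order as
$x_1,\dots,x_n$. For $x_i\in A$ and $j\ne i$, the mean share is
\[
 w_{ij}=\left[\frac{P(x_i,x_j)}{\tau\sum_{k\ne i}P(x_i,x_k)}-t_i\right]_+,
\]
where $t_i\ge0$ makes the row sum one. A row with zero denominator is uniform
over $j\ne i$. All other entries of $w$ are zero. Given the types, the debtor
rows of $\Pi$ are independent Dirichlet vectors with parameters
$(\gamma w_{ij})_j$, and the other rows are zero. The concentration $\gamma$
lies in $(0,\infty]$, and $\gamma=\infty$ means $\Pi=w$. Bank $i$ owes
$\bar p(x_i)\Pi_{ij}$ to bank $j$.

We identify a vector with a step function on the cells $I_i=((i-1)/n,i/n]$, so
$\|v\|_r=(n^{-1}\sum_i|v_i|^r)^{1/r}$. On $I_j$ put
$K_nf=\sum_i\bar p(x_i)\Pi_{ij}\,n\int_{I_i}f$. Define $g_n$ and $M_n$ as in
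\eqref{eq:game}, using $K_n$ and the characteristics of type $x_j$ on $I_j$.
The fixed points of $B_n(s)=\clip(g_n+M_ns)$ are step functions, and they are
the equilibria of the finite game. They form the set $\mathcal E_n$.

Unless stated otherwise, almost-sure statements hold under any coupling of the
samples across sizes. Constants may depend on the economy but never on $n$ or
$\gamma$.

\section{How many equilibria survive sampling?}

\subsection{One counterpart for each regular equilibrium}

\begin{theorem}[Existence and local uniqueness]\label{thm:local}
Let $P\in L^2(I^2)$ and let $s^\star$ be a regular equilibrium. For every
sufficiently small $r_0>0$, the set
$\mathcal N_n=\{s\in\mathcal E_n:\|s-s^\star\|_2\le r_0\}$ has the following
properties.
\begin{enumerate}
\item[(a)] If $\gamma_n\to\infty$, then almost surely $\mathcal N_n$ is
eventually nonempty and $\sup_{s\in\mathcal N_n}\|s-s^\star\|_2\to0$.
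\item[(b)] If $\gamma_n\to\infty$, then $\Pr(|\mathcal N_n|=1)\to1$.
\item[(c)] If $P$ is bounded, there are $C,c>0$ such that, for all $n\ge2$ and
$\gamma\in(0,\infty]$,
\[
 \Pr(|\mathcal N_n|\ne1)\le C\exp(-c\min\{n,\gamma\}).
\]
\end{enumerate}
\end{theorem}

Part (a) contains Theorem~6 of \citet{ek2}. Parts (b) and (c) are the main
results of this paper. An $L^2$ ball allows a small positive fraction of the
banks to change their payments arbitrarily, so uniqueness in it excludes any
additional freeze confined to a small group.

\begin{theorem}[The number of equilibria]\label{thm:count}
Let $P\in L^2(I^2)$ and suppose that every graphon equilibrium is regular. Then
$|\mathcal E|$ is finite and odd. If $\gamma_n\to\infty$, then $\mathcal E_n$
converges almost surely to $\mathcal E$ in $L^2$ Hausdorff distance, and
\[
 \Pr(|\mathcal E_n|=|\mathcal E|)\longrightarrow1 .
\]
If $P$ is bounded, then
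$\Pr(|\mathcal E_n|\ne|\mathcal E|)\le C\exp(-c\min\{n,\gamma\})$ for all
$n\ge2$ and $\gamma\in(0,\infty]$.
\end{theorem}

\subsection{Why equilibria cannot differ locally}

If $s$ and $s'$ are sampled equilibria, then $v=|s-s'|$ satisfies
\begin{equation}\label{eq:sub}
 v\le L_0\Pi^\top v,\qquad L_0=(1+\|\nu\|_\infty)p_{\max}/p_{\min}.
\end{equation}
Call the network \emph{$(L,R)$-spreading} if every nonnegative vector $v$ with
$v\le L(\Pi^\top v+\|v\|_1\one)$ satisfies $\|v\|_{6/5}\le R\|v\|_1$.

\begin{proposition}[A reverse H\"older inequality]\label{prop:spread}
Fix $L\ge1$.
\begin{enumerate}
\item[(a)] If $P\in L^2(I^2)$ and $\gamma_n\to\infty$, then for each
$\epsilon>0$ there is $R$ such that the network is $(L,R)$-spreading with
probability at least $1-\epsilon$ for all large $n$.
\item[(b)] If $P$ is bounded, there are $R,C,c>0$ such that the network is
$(L,R)$-spreading with probability at least $1-C\exp(-c\min\{n,\gamma\})$.
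\end{enumerate}
\end{proposition}

In an $(L_0,R)$-spreading network, H\"older's inequality shows that two
distinct equilibria differ at no fewer than $n/R^6$ banks. This holds for all
opening liquidity profiles at once and needs no regularity. To prove
Theorem~\ref{thm:local}, we normalise the difference between two counterparts
of $s^\star$. Spreading keeps its mass from escaping to a vanishing set of
banks, so it has a nonzero weak limit. That limit violates \eqref{eq:regular}.

\subsection{Stability and generic regularity}

A \emph{Jacobian} at a sampled equilibrium is a matrix $D_nM_n$ with $D_n$
diagonal. The diagonal entry is one if the bank's index lies in $(0,1)$, zero
if it lies outside $[0,1]$, and any number in $[0,1]$ otherwise.

\begin{proposition}[Unstable modes are preserved]\label{prop:modes}
Let $P$ be bounded and let $s^\star$ be regular. Suppose that no $DM$ with
$D\in\mathcal D$ has an eigenvalue of modulus $\rho>0$. With probability at
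least $1-C\exp(-c\min\{n,\gamma\})$, the counterpart of $s^\star$ is unique,
none of its Jacobians has an eigenvalue of modulus $\rho$, and each has as many
eigenvalues of modulus above $\rho$ as $M_{JJ}$, counted with algebraic
multiplicity.
\end{proposition}

\begin{proposition}[Regularity is generic]\label{prop:generic}
Fix $P\in L^2(I^2)$, $\tau$, $\bar p$, $h$ and $\nu$. The liquidity profiles
for which every equilibrium is regular form an open dense subset of
$L^\infty(A)$. For any bounded $e$, this set almost surely contains
$e(x)+\sum_{j\ge0}\xi_jx^j$ whenever the $\xi_j$ are independent, have
densities and satisfy $\sum_j|\xi_j|<\infty$ almost surely.
\end{proposition}

\section{When the count fails}

\subsection{Bounded concentration}

The economy has \emph{fragile rings} if, for some $k\ge2$, a set of tuples
$(y_1,\dots,y_k)\in A^k$ of positive measure satisfies
\begin{equation}\label{eq:ring}
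 P_\tau(y_{l-1},y_l)>0,\qquad
 \bar p(y_l)-\bar p(y_{l-1})<e(y_l)-h(y_l)<\nu(y_l)\bar p(y_{l-1})
 \qquad(1\le l\le k),
\end{equation}
where $y_0=y_k$. The last two inequalities are the strict corner tests of
\citet{ek2} for a ring in which each bank owes only its successor. With unit
liabilities they read $0<e-h<\nu$.

\begin{theorem}[Extra equilibria from rings]\label{thm:rings}
Let $P$ be bounded and suppose that the economy has fragile rings. For each
integer $\ell\ge1$ there are $C,n_0$ such that
\[
 \Pr(|\mathcal E_n|\ge2^\ell)\ge\exp(-C(1+\gamma))
 \qquad\text{for all }n\ge n_0\text{ and }0<\gamma<\infty .
\]
If every graphon equilibrium is also regular, then
$\Pr(|\mathcal E_n|=|\mathcal E|)\to1$ if and only if $\gamma_n\to\infty$.
\end{theorem}

Under all of these assumptions, $-\log\Pr(|\mathcal E_n|\ne|\mathcal E|)$ lies
between two positive multiples of $\gamma$ for all sufficiently large
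$\gamma\le n$. The Borel--Cantelli lemmas then place the almost-sure threshold
at logarithmic order. The count is eventually correct if $\gamma_n\ge C\log n$
with $C$ large. For independent samples it is wrong infinitely often if
$\gamma_n\le c\log n$ with $c$ small.

\subsection{Heavier tails}

The game and the sampler still make sense for an integrable kernel.

\begin{proposition}[The exponent two cannot be lowered]\label{prop:tails}
There is an economy with $P\in L^q(I^2)$ for every $1\le q<2$ whose graphon
equilibrium is unique and regular, but
$\liminf_n\Pr(|\mathcal E_n|\ge2)>0$ for every sequence $(\gamma_n)$.
\end{proposition}

\section{Two economies}

\subsection{A partial freeze without margins}

Take $A=I$, $P=\bar p=\nu=1$, $h=1/4$ and $e(x)=3x/2$. If aggregate repayment
is $z$, the index is $3x/2-5/4+2z$. The aggregate response is $(2z+1/4)^2/3$
for $z\le3/8$ and $4z/3-1/6$ for $3/8\le z\le5/8$, and it is symmetric about
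$(1/2,1/2)$. There are three equilibria:
\[
\begin{array}{lccc}
\text{aggregate repayment}&(2-\sqrt3)/8&1/2&(6+\sqrt3)/8\\[2pt]
\text{nonzero eigenvalue of }M_{JJ}&1-1/\sqrt3&4/3&1-1/\sqrt3
\end{array}
\]
In the lowest, about $79\%$ of the banks pay nothing early. Each index crosses
a kink, so none of the three has strict margins. All are regular, and any two
types in $(1/6,5/6)$ form a fragile ring. The sampled game therefore has
exactly three equilibria with probability tending to one if and only if
$\gamma_n\to\infty$.

\subsection{The four-block experiment}

In the coexistence experiment of \citet{ek2}, three equal debtor blocks with
unit liabilities each owe a share $9/10$ to the next block after sharpening,
and $(e,h,\nu)=(18/25,1/5,23/20)$. The graphon equilibria are the common
repayments $0$, $103/187$ and $1$. All three are regular, and one type from
each debtor block gives a fragile ring.

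With probability tending to one, the sampled game thus has exactly three
equilibria in each growing regime simulated there, including
$\gamma_n=2\log n$. By Proposition~\ref{prop:modes}, the middle one has exactly
three eigenvalues outside the unit circle. At $\gamma=12$ the probability of
further equilibria stays bounded away from zero.

\section{Conclusion}

For a square-integrable kernel and generic opening liquidity, the graphon
equilibria give a complete list of the sampled equilibria with probability
tending to one, provided concentration grows. At fixed concentration, fragile
rings can add equilibria that barely affect aggregate repayment. Our constants
come partly from compactness, so the bounds do not certify a network of a given
size. We make no claim about the number of counterparts of an irregular
equilibrium.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Sampling bounds}

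Let $\gamma<\infty$. Suppose $\Pi$ has independent rows, each either zero or
Dirichlet with mean $(w_{ij})_j$ and concentration in $[\gamma,\infty]$. Let
$X_{ij}$ be independent, with $\gamma X_{ij}$ gamma distributed of shape
$\gamma w_{ij}$ and unit scale. The Dirichlet moment formula gives
$\E\prod\Pi_{ij}^{k_{ij}}\le\prod_{i,j}\prod_{0\le l<k_{ij}}(w_{ij}+l/\gamma)
=\E\prod X_{ij}^{k_{ij}}$. Hence
\begin{equation}\label{eq:dom}
 \E f(\Pi)\le\E f(X)\quad
 \text{for every power series $f$ with nonnegative coefficients.}
\end{equation}

Let $W_n$ be the step kernel with entries $nw_{ij}$, and put
\[
 \Delta_n=\|g_n-g\|_1+\|M_n-M\|_{6/5\to1}.
\]
The next lemma extends the cut-norm argument of \citet{ek2} to unbounded
kernels.

\begin{lemma}[Approximation]\label{lem:approx}
Let $P\in L^2(I^2)$. For each $\epsilon>0$ there is $\gamma_0$ such that
$\sup_{\gamma\ge\gamma_0}\Pr(\|W_n-P_\tau\|_1+\Delta_n>\epsilon)$ is summable
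in $n$. The event
\begin{equation}\label{eq:wbound}
 w_{ij}\le4P(x_i,x_j)/(\tau n)\quad\text{for all }i\ne j
\end{equation}
fails with probability tending to zero. For bounded $P$, both failure
probabilities are at most $C\exp(-cn)$.
\end{lemma}

\begin{proof}
Call a sequence of errors \emph{negligible} if its probability of exceeding any
fixed positive level is summable, and is exponentially small when the kernels
involved are bounded.

For $F\in L^2(I^2)$, let $F^{(n)}$ be the step kernel with off-diagonal entries
$F(x_i,x_j)$ and zero diagonal. We claim that $\|F^{(n)}-F\|_1$ is negligible.
For continuous $F$ this follows from the Dvoretzky--Kiefer--Wolfowitz
inequality. In general choose a continuous $F'$ close to $F$ in $L^1$. Then
$\|(F-F')^{(n)}\|_1$ is at most a $U$-statistic with mean $\|F-F'\|_1$. For
bounded $F$, apply the bounded-differences inequality. Otherwise use the
Hoeffding decomposition. The degenerate part has variance $O(n^{-2})$. The
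linear part is an average of i.i.d.\ centred square-integrable variables, so
its deviation probabilities are summable \citep{hr}. This proves the claim. In
the same way, the step version of any bounded characteristic has negligible
error in $L^1$, and hence in $L^2$.

Put $N=n-1$. For a debtor $i$, let $\sigma_i$ and $\sigma_i^\tau$ be the
averages of $P(x_i,x_j)$ and $P_\tau(x_i,x_j)$ over $j\ne i$. Suppose
$\sigma_i>0$ and set $y_j=[P(x_i,x_j)/(\tau\sigma_i)-\theta_\tau(x_i)]_+$. The
average of $|y_j-P_\tau(x_i,x_j)|$ is at most $|\sigma_i-1|/\tau$. The numbers
$Nw_{ij}$ and $y_j$ differ only in their thresholds, so their differences have
a common sign. The average of $|Nw_{ij}-y_j|$ is therefore
$|1-N^{-1}\sum_jy_j|$. It follows that
\[
 \frac1N\sum_{j\ne i}|Nw_{ij}-P_\tau(x_i,x_j)|
 \le\frac2\tau|\sigma_i-1|+|\sigma_i^\tau-1| .
\]
This also holds if $\sigma_i=0$. The row integrals of $P^{(n)}$ and
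$P_\tau^{(n)}$ are $N\sigma_i/n$ and $N\sigma_i^\tau/n$, while those of $P$ and
$P_\tau$ equal $\one_A$. So $n^{-1}$ times the sum of the right side over
debtors is negligible, and hence so is $\|W_n-P_\tau\|_1$.

Condition on the types, fix $0<\eta\le1$ and let
$\gamma\ge\gamma_0=12/\eta^2$. Use \eqref{eq:dom} at $\gamma_0$ and the bound
$-\log(1-t)\le t+t^2$ at $t=\eta/2$. For any sets of banks $S,T$ this gives
\[
 \Pr\Big(\sum_{S\times T}(\Pi_{ij}-w_{ij})>\eta n\Big)
 \le\exp(-t\gamma_0\eta n+t^2\gamma_0n)=\exp(-3n).
\]
Row sums are fixed, so replacing $T$ by its complement gives the lower tail. By
a union bound over $4^n$ pairs, the step kernel $n(\Pi-w)$ has cut norm at most
$\eta$ except with probability $\exp(-n)$.

The $L^\infty\to L^1$ norm of a kernel is at most a constant times its cut
norm. Replacing the sampled characteristics by the continuum ones costs at most
a constant times $1+\|P_\tau\|_2$ times their $L^2$ errors. This controls
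$\|g_n-g\|_1$ and $\|M_n-M\|_{\infty\to1}$. Row normalisation bounds the
$L^1\to L^1$ norms of $M_n$ and $M$ by $L_0$. Truncating an input at level $a$
therefore gives
$\|M_n-M\|_{6/5\to1}\le a\|M_n-M\|_{\infty\to1}+2L_0a^{-1/5}$. Taking $a$ large
and then $\eta$ small proves the first assertion.

Since $t_i\ge0$, \eqref{eq:wbound} holds if every debtor has $\sigma_i\ge1/2$.
Let $V(x)=\int P(x,y)^2dy$. The inequality $\exp(-z)\le1-z+z^2/2$ for $z\ge0$
shows that a debtor of type $x$ has $\sigma_i<1/2$ with probability at most
$\exp(-N/(8V(x)))$. Now $n\int_A\exp(-N/(8V))\to0$ by dominated convergence,
since the integrand times $n$ is at most $CV$. It is exponentially small if $P$
is bounded.
\end{proof}

\subsection{The reverse H\"older inequality}

The weight of a walk in a nonnegative matrix is the product of the entries
along it. Simple paths include those of length zero. A rooted simple cycle has
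a marked starting vertex and may have length one.

\begin{lemma}[Loop erasure]\label{lem:loop}
Suppose the rooted simple cycles of a nonnegative matrix $F$ have total weight
at most $1/2$. Then $\sum_{\ell\ge0}(F^\ell)_{ij}$ is at most twice the total
weight of the simple paths from $i$ to $j$.
\end{lemma}

\begin{proof}
From a walk that is not simple, delete the first cycle that it closes. The walk
is recovered by inserting this rooted cycle at the first visit of the shorter
walk to the root. So the total weight $T$ of the walks from $i$ to $j$ of length
at most $\ell$ is at most the weight of the simple paths plus $T/2$. Let
$\ell\to\infty$.
\end{proof}

In the next lemma, $G$ will be the identity for bounded kernels. For unbounded
kernels it will absorb the edges with large means.

\begin{lemma}[Spreading with bounded means]\label{lem:core}
Let $H,L,\Theta\ge1$. For every integer $m\ge m_0(H,L,\Theta)$ there is
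$R=R(H,L,\Theta,m)$ with the following property. Let
$1/4\le q\le\gamma/m<\infty$. Let $\Pi$ be as in \eqref{eq:dom}, with zero
diagonal and $w_{ij}\le H/n$. Let $G$ be a deterministic nonnegative matrix
with positive row sums $\psi_i$ and positive column sums $\phi_j$, such that
\[
 \widetilde G_{ij}=G_{ij}(\psi_i\phi_j)^q\quad\text{satisfies}\quad
 \sum_{i,j}\widetilde G_{ij}\le\Theta n .
\]
Except with probability $\exp(-\gamma/(2m))+6m^{-q/2}$, every $v\ge0$ with
$v\le LG^\top(\Pi^\top v+\|v\|_1\one)$ satisfies $\|v\|_{6/5}\le R\|v\|_1$.
\end{lemma}

\begin{proof}
Take $m_0\ge256$. Since $\|v\|_{6/5}\le n\|v\|_1$, we may assume $n\ge mH$. Put
\[
 \delta=\frac1{9m^2H^2},\qquad b_j=1+\sum_i\Pi_{ij},\qquad
 \zeta_{ij}=(\Pi_{ij}+1/m)b_j,\qquad \chi(t)=1-(1-t)^m .
\]
On $[0,1]$ we have $t/(t+1/m)\le\chi(t)\le mt$.

\smallskip\noindent\emph{Step 1: small sets are sparse.}
For a set $S$ of $k\le\delta n$ banks, let $Z_S=\sum_{i,j\in S}\chi(\Pi_{ij})$.
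Given $\Pi$, draw $m$ creditors independently from each nonzero row in $S$.
Then $Z_S$ is the conditional mean of the number of distinct pairs in
$S\times S$ that are drawn. Unconditionally, the draws from a row follow a
P\'olya urn \citep{bm}, or are independent if the row is deterministic. Given
the earlier draws, each gives a new pair in $S\times S$ with probability at most
$Hk/n$. Jensen's inequality yields $\E a^{Z_S}\le\exp(amHk^2/n)$ for $a\ge1$.
Taking $a=n/(mHk)$ gives
\[
 \Pr(Z_S>4k)\le\exp(k)\,(mHk/n)^{4k}.
\]
The event $Z_S>4k$ also implies $\sum_{S\times S}\Pi_{ij}>4k/m$. By
\eqref{eq:dom},
$\E\exp(\frac\gamma2\sum_{S\times S}\Pi_{ij})\le2^{\gamma Hk\delta}
\le\exp(\gamma k/m)$, so $\Pr(Z_S>4k)\le\exp(-\gamma k/m)$. The geometric mean
of the two bounds, multiplied by $\binom nk$, is at most
\[
 \big(\exp(3/2)\,m^2H^2\delta\big)^k\exp(-\gamma k/(2m))
 \le2^{-k}\exp(-\gamma/(2m)).
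\]
Thus $Z_S\le4|S|$ for all $|S|\le\delta n$, except with probability
$\exp(-\gamma/(2m))$.

Work on this event and fix such an $S$. Every nonempty subset of $S$ has a
vertex whose incoming and outgoing $\chi$-weights within that subset sum to at
most $8$. Remove such vertices one at a time and order $S$ by removal. Each
vertex then has weight at most $8$ to and from later vertices. On $S\times S$
define
\[
 (U_{ij},V_{ij})=
 \begin{cases}
 (\chi(\Pi_{ij})/8,\ \Pi_{ij}/b_j)&\text{if $i$ precedes $j$},\\
 (\Pi_{ij},\ \chi(\Pi_{ij})/8)&\text{otherwise},
 \end{cases}
\]
and set both matrices to zero elsewhere. The row sums of $U$ and the column sums
of $V$ are at most $2$. In both cases $\Pi_{ij}^2\le8\zeta_{ij}U_{ij}V_{ij}$ on
$S\times S$. Put $\kappa=1+2q$ and $\alpha=q/\kappa$, so that
$2\alpha+1/\kappa=1$. Then
\begin{equation}\label{eq:factor}
 L\Pi_{ij}\le\tfrac14(U_{ij}V_{ij})^\alpha Q_{ij}^{1/\kappa}\quad(i,j\in S),
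 \qquad\text{where}\quad Q_{ij}=(4L)^\kappa\Pi_{ij}(8\zeta_{ij})^q .
\end{equation}
The matrix $Q$ does not depend on $S$.

\smallskip\noindent\emph{Step 2: walks in $Q$ have small weight.}
Write $\E_X$ for expectation after substituting $X$ for $\Pi$. A gamma variable
of shape $a$ has $L^r$ norm at most $a+r$ for integer $r$. Biasing by $X_{ij}$
raises its shape by one. Let $q'=\lceil q\rceil$, so that
$(1+2q')/\gamma\le12/m$. Under the biased law, the two factors of $\zeta_{ij}$
have $L^{2q'}$ norms at most $14/m$ and $H+2$. By Cauchy--Schwarz,
\[
 \E_X[\Pi_{ij}\zeta_{ij}^{q'}]\le w_{ij}\vartheta^{q'},\qquad
 \vartheta=14(H+2)/m .
\]
Now use $\zeta^q\le\vartheta^q(1+(\zeta/\vartheta)^{q'})$. It bounds $Q_{ij}$ by
a polynomial in column $j$ of $\Pi$ that has nonnegative coefficients and
$\E_X$-mean at most $\mu/n$, where $\mu=2H(4L)^\kappa(8\vartheta)^q$. Since
$q\ge1/4$ and $\kappa\le6q$, a large enough $m_0$ gives
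\[
 \mu\Theta\le\big[(2H\Theta)^4(4L)^6\,8\vartheta\big]^q\le m^{-q/2}\le1/2 .
\]
Similarly $b_j^\kappa\le b_j^{\lceil\kappa\rceil}$ and
$\E_Xb_j^{\lceil\kappa\rceil}\le(H+2)^{2\kappa}$.

Let $F=\widetilde GQ$ and $\omega=\widetilde G\one$. The entry $F_{ij}$ is
bounded by a polynomial in column $j$ with $\E_X$-mean at most $\omega_i\mu/n$.
The edges of a simple path or cycle end in distinct columns, and the columns of
$X$ are independent. By \eqref{eq:dom}, the rooted simple cycles of $F$ have
expected total weight at most $\sum_{\ell\ge1}(\mu\Theta)^\ell\le2m^{-q/2}$.
The first vertex of a simple path uses one further column, so
\[
 \E\sum_{\text{simple }(i_0,\dots,i_\ell)}
 b_{i_0}^\kappa F_{i_0i_1}\cdots F_{i_{\ell-1}i_\ell}\,\omega_{i_\ell}
 \le(H+2)^{2\kappa}\Theta n\sum_{\ell\ge0}(\mu\Theta)^\ell
 \le2(H+2)^{2\kappa}\Theta n .
\]
Except with probability $6m^{-q/2}$, the cycle weight is at most $1/2$ and the
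path sum is at most $m^{q/2}(H+2)^{2\kappa}\Theta n$. Lemma~\ref{lem:loop} then
gives, for every $\ell\ge0$,
\begin{equation}\label{eq:walks}
 \big\|(F^\ell\widetilde G)^\top b^\kappa\big\|_1
 =\frac1n\sum_{i,j}b_i^\kappa(F^\ell)_{ij}\omega_j\le R_1^\kappa,
 \qquad R_1=2m\Theta(H+2)^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: H\"older's inequality along walks.}
Work on the events of Steps 1 and 2, and let $v$ be as in the statement with
$\|v\|_1=1$. Put $y=L(\Pi^\top v+\one)$, so $v\le G^\top y$ and
$\|y\|_1\le2L$. Let $\lambda=3L/\delta$ and
$S=\{i:\max(v_i,y_i)>\lambda\}$. Then $|S|\le\delta n$. Let $\Pi_S$ equal $\Pi$
on $S\times S$ and zero elsewhere. Checking $j\in S$ and $j\notin S$ separately
gives $y\le L\Pi_S^\top v+L\lambda b$. Iterating this and using
$v\le\|y\|_\infty G^\top b$, we obtain for every $k$
\begin{equation}\label{eq:iterate}
 v\le L\lambda\sum_{\ell<k}z_\ell+\|y\|_\infty z_k,\qquad
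 z_\ell=\big((LG\Pi_S)^\ell G\big)^\top b .
\end{equation}
Let $G^{\mathrm r}_{ij}=G_{ij}/\psi_i$ and $G^{\mathrm c}_{ij}=G_{ij}/\phi_j$.
These have unit row sums and unit column sums, respectively, and
$G_{ij}=(G^{\mathrm r}_{ij}G^{\mathrm c}_{ij})^\alpha\widetilde
G_{ij}^{1/\kappa}$. Expand each coordinate of $z_\ell$ as a sum over walks,
insert \eqref{eq:factor} and apply H\"older's inequality. Coordinatewise,
\[
 z_\ell\le4^{-\ell}
 \Big[\big((G^{\mathrm r}U)^\ell G^{\mathrm r}\big)^\top\one\Big]^\alpha
 \Big[\big((G^{\mathrm c}V)^\ell G^{\mathrm c}\big)^\top\one\Big]^\alpha
 \Big[(F^\ell\widetilde G)^\top b^\kappa\Big]^{1/\kappa}.
\]
The first bracket has $L^1$ norm at most $2^\ell$ by the row sums. The second
has maximum at most $2^\ell$ by the column sums. The third is controlled by
\eqref{eq:walks}. Since $\alpha+1/\kappa=(1+q)/(1+2q)\le5/6$, H\"older's
inequality across coordinates gives $\|z_\ell\|_{6/5}\le2^{-\ell}R_1$. Letting
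$k\to\infty$ in \eqref{eq:iterate} yields $\|v\|_{6/5}\le2L\lambda R_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
For (b), condition on types satisfying \eqref{eq:wbound}. Apply
Lemma~\ref{lem:core} with $H=4\sup P/\tau$, $G=\Id$, $\Theta=1$, $m=m_0$,
concentration bound $\min\{n,\gamma\}$ and $q=\min\{n,\gamma\}/m$. If $q<1/4$,
the claim is trivial for large $C$.

For (a), fix $0<\epsilon\le(2L)^{-3}$ and a level $a\ge1$. Call an edge
\emph{large} if $w_{ij}>a/n$. If large edges carry more than half the mean mass
of a row, declare the whole row large. The added entries of such a row have
sum of squares at most $a/(2n)$ and the original ones at least $a/(2n)$, so
this at most doubles the sum of squares. Let $w''$ and $\Pi''$ be the
restrictions of $w$ and $\Pi$ to large edges. On \eqref{eq:wbound},
\[
 \sum_{i,j}(w''_{ij})^2\le\frac{32}{\tau^2n^2}
 \sum_{i\ne j}P(x_i,x_j)^2\,\one\{P(x_i,x_j)>\tau a/4\}.
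\]
The mean of the right side tends to zero as $a\to\infty$, uniformly in $n$.
Choose $a$ so that $w''$ has Frobenius norm at most $\epsilon$ with probability
at least $1-\epsilon-o(1)$, and condition on such types.

A simple cycle uses distinct rows. The rooted simple cycles of $L\Pi''$
therefore have expected weight at most
$\sum_{\ell\ge2}L^\ell\operatorname{tr}((w'')^\ell)\le2(L\epsilon)^2
\le\epsilon/2$. So Lemma~\ref{lem:loop} applies to $L\Pi''$ except with
probability $\epsilon$. On that event put $G=\sum_{\ell\ge0}(L\Pi'')^\ell$.

Let $\psi_i^{(\ell)}$ and $\phi_i^{(\ell)}$ be the $\Pi''$-weights of the simple
paths of length $\ell$ that start and end at $i$, respectively. Both vectors
have expected $L^1$ norm at most $\epsilon^\ell$, and $\psi^{(\ell)}\le1$. To
bound $\|\phi^{(\ell)}\|_2$, take two simple paths with a common endpoint. Cut
both at the first vertex of the second path that lies on the first. The
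possible continuations of each have total weight at most one, because $\Pi''$
is substochastic. The two initial segments use distinct rows. With the
normalised inner product, this gives
\[
 \E\|\phi^{(\ell)}\|_2^2\le\sum_{j,k\le\ell}
 \big\langle((w'')^\top)^j\one,((w'')^\top)^k\one\big\rangle
 \le\sum_{j,k\ge0}\epsilon^{j+k}\le4 .
\]
By interpolation, $\psi^{(\ell)}$ and $\phi^{(\ell)}$ have expected $L^{3/2}$
norm at most $2\epsilon^{\ell/3}\le2(2L)^{-\ell}$. By Lemma~\ref{lem:loop} and
Markov's inequality, the row and column sums of $G$ satisfy
$\|\psi\|_{3/2},\|\phi\|_{3/2}\le8/\epsilon$, except with further probability
$2\epsilon$. Hence
\[
 \frac1n\sum_{i,j}G_{ij}(\psi_i\phi_j)^{1/4}
 \le\frac1{2n}\sum_i(\psi_i^{3/2}+\phi_i^{3/2})\le(8/\epsilon)^{3/2}=:\Theta .
\]

Normalise each nonzero row of $\Pi-\Pi''$ to sum to one, and call the result
$\widehat\Pi$. By the gamma representation of Dirichlet vectors, $\widehat\Pi$
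is independent of $\Pi''$. Its nonzero rows are independent and Dirichlet, with
concentration at least $\gamma_n/2$ and means at most $2a/n$. Since
$\Pi\le\widehat\Pi+\Pi''$, iterating $v\le L(\Pi^\top v+\|v\|_1\one)$ gives
$v\le LG^\top(\widehat\Pi^\top v+\|v\|_1\one)$. Condition on $\Pi''$ and apply
Lemma~\ref{lem:core} to $\widehat\Pi$, with $H=2a$, $q=1/4$, concentration
bound $\min\{n,\gamma_n/2\}$, and $m\ge m_0$ so large that
$6m^{-1/8}\le\epsilon$. The total failure probability is at most
$5\epsilon+o(1)$.
\end{proof}

\subsection{Existence, uniqueness and stability}

We first record two facts about $M$. Write $M=M'+M''$, where $M'$ has the kernel
of $M$ truncated at a high level. Then $M''$ is small on $L^2$ and bounded by
$L_0$ on $L^1$, so it is small on $L^{6/5}$ by Riesz--Thorin interpolation.
Bounded kernels act compactly on $L^{6/5}$, so $M$ does too.

Next suppose that $\lambda d=DMd$, with $d\in L^{6/5}$, $\lambda\ne0$ and
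$0\le D\le1$. Choose the level so that $M''$ has norm at most $|\lambda|/2$ on
both $L^{6/5}$ and $L^2$. Then
$d=\sum_{k\ge0}\lambda^{-k-1}(DM'')^kDM'd$, and so
\begin{equation}\label{eq:boot}
 \|d\|_2\le R_\lambda\|d\|_1
\end{equation}
with $R_\lambda$ independent of $D$.

A \emph{slope between} $u$ and $u'$ is a measurable $D:I\to[0,1]$ with
$\clip u-\clip u'=D(u-u')$, equal to one where both functions lie in $(0,1)$,
and equal to zero where both are negative or both exceed one. A slope always
exists. As $u,u'\to u^\star$ in $L^1$, the $L^1$ distance from any such $D$ to
$\mathcal D$ tends to zero. Indeed, for every $\sigma>0$ it is at most
\[
 |\{0<\operatorname{dist}(u^\star,\{0,1\})\le\sigma\}|
 +(\|u-u^\star\|_1+\|u'-u^\star\|_1)/\sigma .
\]

\begin{lemma}[Uniform injectivity]\label{lem:inj}
Let $\Lambda\subset\mathbb C\setminus\{0\}$ be compact and contain no $L^2$
eigenvalue of any $DM$ with $D\in\mathcal D$. For each $R$ there is $\eta>0$
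such that $\|\lambda d-DMd\|_1\ge\eta\|d\|_1$ whenever $\lambda\in\Lambda$,
$\|d\|_{6/5}\le R\|d\|_1$, and $D:I\to[0,1]$ is within $L^1$ distance $\eta$ of
$\mathcal D$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples $(\lambda_k,d_k,D_k)$ for $\eta=1/k$, with
$\|d_k\|_1=1$. Along a subsequence, $\lambda_k\to\lambda\in\Lambda$,
$d_k\to d$ weakly in $L^{6/5}$, and $D_k\to D\in\mathcal D$ in the weak-$*$
topology of $L^\infty$. Compactness gives $Md_k\to Md$ in $L^1$, so
$\|\lambda_kd_k-D_kMd\|_1\to0$. Taking weak limits gives $\lambda d=DMd$. Taking
norms gives $\|Md\|_1\ge|\lambda|$, so $d\ne0$. By \eqref{eq:boot}, $d\in L^2$,
which contradicts the choice of $\Lambda$.
\end{proof}

We use the Leray--Schauder degree \citep[Chapter~2]{deimling}. It is additive
and invariant under compact homotopies with no fixed point on the boundary. A
nonzero degree gives a fixed point. An invertible affine compact perturbation
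of the identity has degree $\pm1$ around its zero.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The maps $B$ and $B_n$ are continuous and compact on $L^2(I)$. For
$0\le t\le1$, consider
\[
 f\longmapsto(1-t)B(f)+t\big(s^\star+\one_JM(f-s^\star)\big).
\]
If $f$ is a fixed point, then $d=f-s^\star$ solves $d=((1-t)D+t\one_J)Md$, where
$D$ is a slope between $g+Mf$ and $u^\star$. The set $\mathcal D$ is convex and
contains $\one_J$. By \eqref{eq:boot} and Lemma~\ref{lem:inj} with
$\Lambda=\{1\}$, we have $d=0$ whenever $\|d\|_2\le r_0$ and $r_0\le1$ is small
enough. So $s^\star$ is the only fixed point of $B$ in the closed $r_0$-ball,
and $\Id-B$ has degree $\pm1$ on that ball.

Responses take values in $[0,1]$, so
\begin{equation}\label{eq:close}
 \|B_n(f)-B(f)\|_2^2\le\|B_n(f)-B(f)\|_1\le2\Delta_n\qquad(\|f\|_2\le2).
\end{equation}
Fix $0<r\le r_0$. By compactness, $\|f-B(f)\|_2$ is bounded away from zero on
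the shell $r\le\|f-s^\star\|_2\le r_0$. When $\Delta_n$ is below a threshold
depending on $r$, no map $(1-t)B+tB_n$ has a fixed point in that shell. Then
$\Id-B_n$ has degree $\pm1$ on the ball, so $\mathcal N_n$ is nonempty and lies
within distance $r$ of $s^\star$. If $\gamma_n\to\infty$,
Lemma~\ref{lem:approx} and Borel--Cantelli give $\Delta_n\to0$ almost surely.
This proves (a).

Now suppose the network is $(L_0,R)$-spreading, and take $\eta$ from
Lemma~\ref{lem:inj} for this $R$ and $\Lambda=\{1\}$. Let
$s,s'\in\mathcal N_n$, put $d=s-s'$, and let $D$ be a slope between their
sampled indices. Those indices are within $\Delta_n+L_0r$ of $u^\star$ in
$L^1$. If $r$ and then $\Delta_n$ are small enough, $D$ is within $\eta$ of
$\mathcal D$. By \eqref{eq:sub}, $\|d\|_{6/5}\le R\|d\|_1$. Since $d=DM_nd$,
\[
 \eta\|d\|_1\le\|d-DMd\|_1=\|D(M_n-M)d\|_1\le\Delta_nR\|d\|_1 .
\]
Thus $|\mathcal N_n|=1$ whenever the network is $(L_0,R)$-spreading and
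$\Delta_n$ is below a deterministic threshold depending on $R$.
Proposition~\ref{prop:spread} and Lemma~\ref{lem:approx} give (b) and (c). In
(c), concentrations below $\gamma_0$ are covered by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The set $\mathcal E$ is compact, and each of its points is isolated with local
degree $\pm1$. The homotopy $tB$ shows that $\Id-B$ has degree one on the ball
of radius two about zero. Hence $|\mathcal E|$ is finite and odd. Choose
disjoint balls about the equilibria as in Theorem~\ref{thm:local}. Outside
their interiors, $\|f-B(f)\|_2$ is bounded away from zero for $\|f\|_2\le2$. By
\eqref{eq:close}, the balls contain all of $\mathcal E_n$ when $\Delta_n$ is
small. Apply Lemma~\ref{lem:approx}, and Theorem~\ref{thm:local} in each ball.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modes}]
Let $L=\max\{1,L_0/\rho,\|M\|_{1\to\infty}/\rho\}$. With the stated probability,
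the counterpart is unique, the network is $(L,R)$-spreading, and $\Delta_n$ is
below any prescribed threshold. Let $D_nM_n$ be a Jacobian and put
$T_t=(1-t)\one_JM+tD_nM_n$ for $0\le t\le1$.

Suppose $T_td=\lambda d$ with $|\lambda|=\rho$ and $\|d\|_1=1$. Let $v$ be the
vector of cell averages of $|d|$. Then $d$ is the sum of a function bounded by
$L$ and a step function bounded by $L\Pi^\top v$. It follows that
$v\le L(\Pi^\top v+\one)$ and $|d|\le v+2L$, so $\|d\|_{6/5}\le R+2L$. For
$D=(1-t)\one_J+tD_n$ we get $\|\lambda d-DMd\|_1\le\Delta_n(R+2L)$. When
$\Delta_n$ is small, $D$ is close to $\mathcal D$, and this contradicts
Lemma~\ref{lem:inj} on the circle $|\lambda|=\rho$.

The norm-continuous family of compact operators $T_t$ on $L^2$ therefore has no
spectrum on that circle. The Riesz projection for its exterior is continuous in
$t$ and so has constant rank. At $t=0$ the nonzero spectrum is that of
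$M_{JJ}$, and at $t=1$ it is that of the Jacobian.
\end{proof}

\subsection{Generic regularity}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Suppose $e_k\to e$ and each $e_k$ has an irregular equilibrium with index $u_k$.
By compactness of $M$, a subsequence of $u_k$ converges in $L^2$ to the index of
an equilibrium for $e$. Irregularity gives $0\ne d_k=D_kMd_k$, where $D_k$ is a
slope between $u_k$ and itself. By \eqref{eq:boot} and Lemma~\ref{lem:inj}, the
limiting equilibrium is irregular. This proves openness. Density follows from
the almost-sure statement, which we now prove.

Work in $L^2(A)$. Let $\pi$ be the orthogonal projection onto
$Y_k=\operatorname{span}\{x^j/\bar p:j\le k\}$. By compactness,
$\beta_k=\|(\Id-\pi)M\|\to0$. Take $k$ with $\beta_k\le1/2$, condition on the
$\xi_j$ with $j>k$, and absorb them into $g$. The intercept is then $g+z$, where
$z$ has a density on $Y_k$. For $y\in Y_k$, the equation
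\[
 u=g+y+(\Id-\pi)M\clip u
\]
is a contraction. Its solution $u_y$ is $2$-Lipschitz in $y$. The equilibrium
indices are exactly the $u_y$ with $\Psi(y)=z$, where
$\Psi(y)=y-\pi M\clip u_y$. The Lipschitz map $\Psi:Y_k\to Y_k$ sends null sets
to null sets.

Fix $a\in\{0,1\}$ and $\sigma>0$, and let $E_y=\{u_y=a\}$. If $y'-y$ is a
nonzero multiple of $1/\bar p$, subtracting the two equations on
$E_y\cap E_{y'}$ gives $|E_y\cap E_{y'}|\le(2\beta_kp_{\max}/p_{\min})^2$. For
large $k$ this is at most $\sigma^2/2$. By Cauchy--Schwarz, at most $2/\sigma^2$
sets of measure at least $\sigma$ can have such small pairwise intersections.
The closed set $\{y:|E_y|\ge\sigma\}$ thus meets every line in direction
$1/\bar p$ in finitely many points. It is null, and so is its image under
$\Psi$. Letting $\sigma\downarrow0$ along a sequence shows that almost surely
every equilibrium has a null kink set.

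Now fix $k$. By Rademacher's theorem and the area formula, for almost every $z$
the map $\Psi$ has an invertible derivative at every point of $\Psi^{-1}(z)$.
Suppose $u_y$ has a null kink set and belongs to an irregular equilibrium. Then
$f=M\one_Jf$ for some $f\ne0$, and $\pi f\ne0$ because $\beta_k<1$. Dominated
convergence gives $\clip(u_y+tf)=\clip u_y+t\one_Jf+o(t)$ in $L^2$. By the
contraction property, $u_{y+t\pi f}=u_y+tf+o(t)$, and so
$\Psi(y+t\pi f)=\Psi(y)+o(t)$. Thus $\Psi$ has no invertible derivative at $y$.
Almost surely no such equilibrium exists.
\end{proof}

\subsection{Rings and heavy tails}

\begin{proof}[Proof of Theorem~\ref{thm:rings}]
Choose $\eta>0$ so that the tuples satisfying \eqref{eq:ring} with slack $\eta$
in each inequality have positive measure. Call an ordered ring of $k$ banks
\emph{eligible} if its types form such a tuple and all its edges have
$w_{ij}\ge\eta/(2n)$. By the law of large numbers, a positive proportion of the
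$k$-tuples have suitable types. The proof of Lemma~\ref{lem:approx} gives
$\|W_n-P_\tau^{(n)}\|_1\to0$ in probability, so only $o(n^2)$ edges have
$P_\tau(x_i,x_j)\ge\eta$ and $w_{ij}<\eta/(2n)$. For large $n$, with probability
at least $1/2$, all $w_{ij}$ are at most $H/n$ for a constant $H$, and there are
at least $cn^{k\ell}$ ordered families of $\ell$ disjoint eligible rings.
Condition on such types.

For a family with vertex set $S$, let $O=\sum_{i\notin S,\,j\in S}\Pi_{ij}$.
Call the family \emph{isolated} if $O\le\epsilon$ and each ring edge has
$\Pi_{ij}\ge1-\epsilon$. In an isolated family, let $j$ have ring predecessor
$i$. For any repayment profile $s$, the index of $j$ times $\bar p(x_j)$ is
within $C\epsilon$ of
\[
 e(x_j)-h(x_j)+\bar p(x_i)\big((1+\nu(x_j))s_i-\nu(x_j)\big).
\]
Fix $\epsilon<1/2$ with $C\epsilon<\eta$. Each ring then sustains both zero and
full payment, whatever the other banks do. By Brouwer's theorem, each of the
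$2^\ell$ choices extends to an equilibrium.

We bound from below the probability that a given family is isolated. The
size-biased law of $\Pi_{ij}$ is
$\operatorname{Beta}(\gamma w_{ij}+1,\gamma(1-w_{ij}))$, which stochastically
dominates $\operatorname{Beta}(1,\gamma)$. Hence
$\Pr(\Pi_{ij}\ge1-\epsilon)\ge w_{ij}\epsilon^\gamma$. Next put
$w_i(S)=\sum_{j\in S}w_{ij}$, which is at most $1/2$ for large $n$, and let
$\lambda=\lceil a(1+\gamma)\rceil$. Using $\exp(-x)\ge1-x$ and the beta moments,
\[
 \E\exp(-\lambda O)\ge\prod_{i\notin S}\prod_{l=0}^{\lambda-1}
 \Big(1-\frac{\gamma w_i(S)}{\gamma+l}\Big)
 \ge\exp\big\{-2k\ell H(1+\gamma)(1+\log(a+2))\big\}.
\]
For a large constant $a$, the right side is at least
$2\exp(-a\epsilon(1+\gamma))$. The left side is at most
$\Pr(O\le\epsilon)+\exp(-\lambda\epsilon)$, so
$\Pr(O\le\epsilon)\ge\exp(-a\epsilon(1+\gamma))$. By independence of the rows,
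the number $Z$ of isolated families satisfies $\E Z\ge\exp(-C(1+\gamma))$.

Let $Y$ count the directed $k$-cycles whose shares all exceed $1/2$. A row has
at most one such share, so distinct cycles of this kind are vertex-disjoint.
Since $\Pr(\Pi_{ij}>1/2)\le2H/n$, the $r$th factorial moment of $Y$ is at most
$(2H)^{kr}$. As $Z\le(kY)^\ell$, the moment $\E Z^2$ is bounded uniformly in $n$
and $\gamma$. The inequality $\Pr(Z>0)\ge(\E Z)^2/\E Z^2$ proves the lower
bound. For the last assertion, take $2^\ell>|\mathcal E|$ and combine this
bound with Theorem~\ref{thm:count}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
Partition $A=(0,1/2]$ into blocks $A_k=(a_k,2a_k]$, where $a_k=2^{-k-1}$ and
$k\ge1$. Let $P=1/(4a_k)$ on $A_k\times A_k$, let $P=3/2$ on $A\times(1/2,1]$,
and let $P=0$ elsewhere. Then $P\in L^q$ for $q<2$ because
$\sum_ka_k^{2-q}<\infty$. Take $\tau=1$, and on $A$ take $\bar p=\nu=e=1$ and
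$h=1/2$. On $A$ we have $g=1/4$, and $M$ is half the operator that averages over
blocks. So $s=\one_A/2$ is the unique equilibrium, and it is regular.

Given $n$, choose $k$ with $1/200<na_k\le1/100$. For large $n$, with probability
bounded away from zero, $A_k$ contains exactly two banks $i,j$ and some bank
lies in $(1/2,1]$. No other bank then owes $i$ or $j$, and
$w_{ij},w_{ji}\ge25/(25+3/2)>7/8$. By Markov's inequality, both $\Pi_{ij}$ and
$\Pi_{ji}$ are at least $1/2$ with probability at least $9/16$, at any
concentration. The index of $j$ is $1/2+\Pi_{ij}(2s_i-1)$, and symmetrically for
$i$. The pair can thus pay zero or pay in full, and both choices extend to
equilibria by Brouwer's theorem.
\end{proof}

\end{document}
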